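# Stein Points Can Be Almost as Slow as Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein Points approximate a distribution by adding one point at a time so as to reduce a kernel Stein discrepancy (KSD). Chen et al. (2018) proved that $N$ such points have KSD $O(\sqrt{\log N/N})$, sometimes observed faster decay, and left the gap open. We show that the exponent $1/2$ cannot be improved in the worst case. This holds already on the real line, with the Langevin Stein operator and either the inverse multiquadric or the inverse log kernel.

For each $\epsilon>0$ we give a class of smooth, strongly log-concave targets with fixed curvature bounds. For every large $N$, it contains a target on which exact Stein Greedy has KSD at least $N^{-1/2-\epsilon}$. The same holds for exact Stein Herding truncated at a large multiple of $\log N$. If the score need only be log-Lipschitz, one fixed unimodal target with Gaussian tails holds Stein Greedy to $N^{-1/2-o(1)}$ along a subsequence. All of these targets admit equally weighted $N$-point sets with KSD $O(\log^2N/N)$.

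## 1 Introduction

This paper concerns how quickly a sequentially constructed point set $\{x_i\}_{i=1}^N$ can approach a distribution $P$ whose density is known up to a constant. Chen et al. (2018) proposed two constructions, Stein Greedy and Stein Herding, and bounded the KSD of both by $O(\sqrt{\log N/N})$. Independent samples from $P$ already achieve order $N^{-1/2}$. The bound therefore shows no benefit from the global optimisation carried out at each step, and its authors pointed to the gap between it and their experiments.

There are reasons to expect a better exponent. Kernel herding converges at rate $1/N$ under an interior point condition (Chen et al., 2010). Numerical work suggests that the general bounds are pessimistic (Gorham & Mackey, 2015; Pronzato, 2021), and Brown & Steinerberger (2020) ask whether greedy sequences on the circle attain a rate close to $1/N$. Such rates are attained by kernel thinning (Dwivedi & Mackey, 2024), including for Stein kernels (Li et al., 2024). Greedy selection with re-optimised weights is rate-optimal for Sobolev kernels and suitably regular measures (Karvonen & Santin, 2026).

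Nevertheless, later analyses of equally weighted greedy KSD minimisation retain the exponent $1/2$ (Chen et al., 2019; Riabiz et al., 2022; see Liu et al., 2026, for a survey). The negative results that we know do not settle the matter. Bach et al. (2012) showed that the interior point condition fails in infinite dimensions, which rules out one method of proof. The standard lower bound for conditional gradient methods (Jaggi, 2013) uses a high-dimensional simplex, where *every* sparse approximation is poor. In our setting very accurate point sets exist, so one must show that the algorithms miss them.

**Our Contribution.** We work on $\mathbb R$, with exact optimisation and arbitrary tie-breaking.

- For either algorithm, no exponent above $1/2$ holds uniformly on every class of strongly log-concave targets with given curvature bounds (Theorem 1). The hard target depends on $N$, as is usual in worst-case lower bounds.
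- For Stein Greedy, a single target excludes all exponents above $1/2$ (Theorem 2). It satisfies the assumptions of the original rate bound, but its score is only log-Lipschitz and we do not claim log-concavity.

**Outline.** Section 2 recalls the discrepancy and the algorithms. Section 3 constructs the targets, Section 4 states the results and Section 5 discusses their scope. Proofs are in the Supplement.

## 2 Background

### 2.1 Base Kernels

We consider $k(x,y)=\Phi(x-y)$ for the two translation-invariant kernels of Chen et al. (2018), with any $\alpha>0$ and $\beta\in(-1,0)$:

$$
\text{(IMQ)}\quad \Phi(x)=(\alpha+x^2)^\beta,\qquad\quad \text{(inverse log)}\quad \Phi(x)=(\alpha+\log(1+x^2))^{-1}.
$$

Cauchy's integral formula gives, for $u\ge0$,

$$
(\alpha+u)^\beta=\frac{\sin\pi|\beta|}{\pi}\int_\alpha^\infty\frac{(t-\alpha)^\beta}{t+u}\,dt,
$$

$$
\frac1{\alpha+\log(1+u)}=\frac{e^{-\alpha}}{1-e^{-\alpha}+u}+\int_1^\infty\frac{dt}{(t+u)\{(\alpha+\log(t-1))^2+\pi^2\}}.
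$$

We use the convention $f(x)=\int\hat f(\omega)e^{i\omega x}d\omega$, under which $1/(t+x^2)$ has transform $e^{-\sqrt t|\omega|}/(2\sqrt t)$. Thus $s=\hat\Phi$ is an integrable positive mixture of exponentials. In particular, $s$ is even and decreasing on $(0,\infty)$, and $\log s$ is Lipschitz on $[1,\infty)$. For some $\rho>0$,

$$
s(\omega)=e^{-(\rho+o(1))\omega}\qquad(\omega\to\infty). \tag{1}
$$

The reproducing kernel Hilbert space $\mathcal K$ of $k$ has norm $\|f\|^2=\int|\hat f|^2/s$.

### 2.2 Kernel Stein Discrepancy

Let $P$ have density $p$ and score $b=(\log p)'$. The Langevin Stein operator is $\mathcal Tf=f'+bf$. For $f\in\mathcal K$,

$$
\mathcal Tf(x)=\langle f,\xi_x\rangle,\qquad \xi_x=b(x)k(x,\cdot)+\partial_xk(x,\cdot).
$$

The Stein kernel is $k_0(x,y)=\langle\xi_x,\xi_y\rangle$, and $\int\xi_x\,dP(x)=0$ for all targets in this paper. The KSD of the first $n$ points is

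$$
D_n=\|g_n\|/n,\qquad g_n=\textstyle\sum_{i\le n}\xi_{x_i}.
$$

Let $\mathcal P_{\lambda,L}$ be the set of distributions on $\mathbb R$ with a smooth positive density satisfying $\lambda\le-b'\le L$. For $\lambda>0$, both KSDs control weak convergence to such targets (Gorham & Mackey, 2017, Thm. 8; Chen et al., 2018, Thm. 3).

### 2.3 Greedy and Herding Algorithms

Both algorithms start at a maximiser $x_1$ of $p$. *Stein Greedy* continues with

$$
x_{n+1}\in\operatorname*{arg\,min}_{x\in\mathbb R}\ \tfrac12k_0(x,x)+\sum_{i\le n}k_0(x_i,x).
$$

*Stein Herding*, with budget $N$ and truncation constant $K$, continues with

$$
x_{n+1}\in\operatorname*{arg\,min}_{x:\ k_0(x,x)\le K\log N}\ \sum_{i\le n}k_0(x_i,x).
$$

This is the widest truncation in Theorem 1 of Chen et al. (2018), whose proof permits any sufficiently large $K$. A *run* is any sequence consistent with these rules.

## 3 Methods

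### 3.1 A Lopsided Target with a Ripple

Let $B\ge10$ be a large absolute constant, fixed in Lemma 6. Multiplying $k$ by a constant, or dilating the kernel, target and points together, multiplies $k_0$ by a constant. These operations map runs to runs after rescaling $K$, and they preserve the properties of $s$ above, with a new $\rho$. In the construction we may therefore assume

$$
\Phi(0)=1,\qquad \kappa:=-\Phi''(0)\le B^{-4}. \tag{2}
$$

Then $k_0(x,x)=b(x)^2+\kappa$, and $|f|,|f'|\le\|f\|$ for $f\in\mathcal K$.

Fix a smooth function $b_\star$ such that

$$
b_\star=1+1/B\ \text{ on }(-\infty,-2],\qquad b_\star'<0\ \text{ on }(-2,0),\qquad b_\star(-B^{-2})=1,\qquad b_\star=-B\ \text{ on }[0,\infty).
$$

Set

$$
Z'=[-\tfrac34,-\tfrac12],\qquad Z=[-1,-\tfrac14],\qquad Z^+=[-\tfrac32,-\tfrac18],
$$

and fix a smooth $\theta:\mathbb R\to[0,1]$ that is supported in $Z^+$ and equals $1$ on $Z$.

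The ripple has profile $\psi(u)=\sin u+\frac12\sin2u$. Its extreme values $\pm M$, where $M=3\sqrt3/4$, occur only at $u=\pm\pi/3$ modulo $2\pi$. At both points $\cos u=1/2$, so compactness gives an absolute constant $c_\psi$ with

$$
\cos u\ge\tfrac14-c_\psi\,(M-|\psi(u)|)\qquad\text{for all }u. \tag{3}
$$

Take $\epsilon\in(0,\frac12)$, $\gamma\in(0,B^{-3}]$, $\Lambda>0$, and a smooth function $r$ supported in $Z^+$ with $\|r\|_\infty\le1/B$. Define

$$
m=(1+\epsilon)\rho^{-1}\log N,\qquad h=2\pi/m,\qquad a=\Lambda/m,
$$

$$
b_0(x)=b_\star(x)-\gamma x+r(x),\qquad b(x)=b_0(x)+a\,\theta(x)\psi(mx). \tag{4}
$$

Let $P_0$ and $P$ be the distributions with scores $b_0$ and $b$. The function $r$ is needed only for Theorem 2, where it holds the ripples of earlier stages.

### 3.2 Why the Ripple Slows the Algorithms

The following is an informal guide to the proof. Apart from the greedy regulariser, the objective at step $n$ is $g_n'+bg_n$. Up to time $N$, the function $g_n$ has almost no spectrum near frequency $m$, because the kernel damps that frequency by $s(m)\approx N^{-1-\epsilon}$. The ripple enters through the factor $b$, which is not damped. It attracts the minimiser to its extrema, and the algorithm has no time to correct the resulting lattice pattern. The KSD registers that pattern at the much larger scale $\sqrt{s(m)}$.

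Two facts are needed to make this rigorous. First, the coefficient of the ripple must usually be far from zero. The lopsided score ensures this, by forcing $g_n(0)$ to follow a large sawtooth in time (Lemma 6). Second, the rest of the objective must usually be flat near its minimiser, so that the ripple decides where the point goes (Lemma 9). This is the harder step, because $k_0$ is unbounded and not translation invariant.

## 4 Theoretical Results

In this section $k$ is either kernel of Section 2.1, with any fixed parameters.

### 4.1 Lower Bounds

**Theorem 1 (Strongly Log-Concave Lower Bound).** *There are constants $L$ and $K_0$, depending only on $k$, with the following property. For every $\epsilon>0$ there exist $\lambda>0$ and targets $P_N\in\mathcal P_{\lambda,L}$ such that, for all sufficiently large $N$, every run of Stein Greedy on $P_N$ satisfies*

$$
D_N\ge N^{-1/2-\epsilon}.
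$$

*For each fixed $K\ge K_0$ and all sufficiently large $N$, every run of Stein Herding on $P_N$ satisfies the same bound.*

Superposing ripples removes the dependence of the target on $N$ and $\epsilon$, at the cost of a logarithm in the regularity of the score.

**Theorem 2 (Fixed Target Lower Bound).** *There is a distribution $P$ on $\mathbb R$ with a unimodal density and Gaussian tails, whose score satisfies*

$$
|b(x)-b(y)|\le C|x-y|\log(1/|x-y|)\qquad\text{for }0<|x-y|\le\tfrac12,
$$

*such that every run of Stein Greedy has $\limsup_N N^{1/2+\epsilon}D_N=\infty$ for every $\epsilon>0$.*

### 4.2 Upper Bounds for Comparison

The next statement uses standard arguments. We include it because comparison with Theorem 1 requires constants that are uniform in the target. Efficient algorithms with guarantees like part (b) are due to Li et al. (2024).

**Proposition 3 (Attainable Rates).** *Suppose that $b$ is continuous and that, after a translation, $|b(x)|\le c(1+|x|)$ and $p(x)\le ce^{-x^2/c}$. There is $C$, depending only on $c$ and $k$, such that for $N\ge2$:*

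*(a) every run of Stein Greedy has $D_N\le CN^{-1/2}$;*

*(b) some $N$ equally weighted points, with repetition allowed, have KSD at most $C\log^2N/N$.*

The hypothesis holds uniformly on $\mathcal P_{\lambda,L}$, and it holds for the target of Theorem 2. The worst-case exponent of Stein Greedy is thus exactly $1/2$, on targets for which the best point sets have exponent at least $1$.

## 5 Conclusion

The exponent in the convergence theorems of Chen et al. (2018) is sharp at the generality in which they are stated. Exact optimisation, an analytic base kernel, dimension one and strong log-concavity do not together give a better uniform exponent.

Several questions remain. In Theorem 1 the lower curvature bound $\lambda$ shrinks with $\epsilon$, and we do not know whether one fixed target with Lipschitz score can serve in Theorem 2. Our results are asymptotic, and they leave room for faster convergence on a Gaussian or another fixed smooth target. We have not treated higher dimensions or the IMQ score kernel.

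# Supplement

## A Proof of Theoretical Results in the Main Text

### A.1 Proofs of Theorems 1 and 2

Both theorems are deduced from the following result, proved in Section A.2.

**Theorem 4 (Ripple Lower Bound).** *Assume (2). For each $\epsilon\in(0,\frac12)$ there is $C_\epsilon$, depending only on $\epsilon$ and $k$, with the following property. Fix $\gamma$ and $r$ as in Section 3.1, $K\ge1$, and*

$$
\Lambda\ge C_\epsilon(\sqrt\gamma+\|r'\|_\infty).
$$

*For all sufficiently large $N$, every run of either algorithm on the target (4) has $D_N>N^{-1/2-\epsilon}$.*

Undoing the normalisation (2) multiplies $D_N$ and $K$ by constants that depend only on $k$. The first factor is absorbed by decreasing $\epsilon$, and the second determines $K_0$.

#### A.1.1 Proof of Theorem 1

Take $r=0$ and $\Lambda=C_\epsilon\sqrt\gamma$, with $\gamma$ so small that $3\Lambda\le\min_{Z^+}|b_\star'|$. Since $|\psi'|\le2$, the derivative of the ripple is at most $3\Lambda$ in absolute value for large $N$. Hence $\gamma\le-b'\le2\|b_\star'\|_\infty+1$, and Theorem 4 applies. ∎

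#### A.1.2 Proof of Theorem 2

Fix $\gamma=B^{-3}$, $r_0=0$ and $\epsilon_j=1/(j+2)$. Given $r_{j-1}$, apply Theorem 4 with $r=r_{j-1}$, $\epsilon=\epsilon_j$, an admissible $\Lambda_j$ and a large $N_j>N_{j-1}$. Let $r_j$ be $r_{j-1}$ plus the new ripple. Every greedy run for the score $b_\star-\gamma x+r_j$ then has

$$
D_{N_j}>N_j^{-1/2-\epsilon_j}. \tag{5}
$$

There is $\delta_j>0$ such that (5) persists when $r_j$ is replaced by any continuous $r$, supported in $Z^+$, with $\|r-r_j\|_\infty\le\delta_j$. To see this, suppose that perturbations tending to zero admit violating runs. Comparing the objective at $x_{n+1}$ with its value at $0$ bounds $|b(x_{n+1})|$ in terms of $\|g_n\|$. By induction, the first $N_j$ points of these runs stay in a compact set. The densities converge uniformly and the Stein kernels converge locally uniformly. A subsequential limit is therefore a run for $r_j$ that violates (5), which is impossible.

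The $j$th ripple has supremum norm at most $2\Lambda_j/m_j$ and Lipschitz constant at most $3\Lambda_j$. Its log-Lipschitz seminorm is thus at most $4\Lambda_j/\log m_j$. Since $\Lambda_j$ is chosen before $N_j$, we can make this seminorm at most $2^{-j}$ and the supremum norm at most $2^{-j}\min(1/B,\delta_1,\dots,\delta_{j-1})$.

The limit $r=\lim r_j$ is log-Lipschitz, and the corresponding target satisfies (5) for every $j$. Its score is positive on $(-\infty,-1/8]$, strictly decreasing on $[-1/8,\infty)$, and has slope $-\gamma$ outside $[-2,0]$. The density is therefore unimodal with Gaussian tails. ∎

### A.2 Proof of Theorem 4: Ripple Lower Bound

Fix one of the two algorithms. Suppose, for a contradiction, that for infinitely many $N$ some run satisfies

$$
\|g_N\|\le N^{1/2-\epsilon}. \tag{6}
$$

All statements below concern these runs, with $N$ sufficiently large.

**Conventions.** Let $Q_N$ be the empirical measure of the run, and write $\operatorname{Av}c_n=N^{-1}\sum_{n=0}^{N-1}c_n$. The *frequency* of an event is the average of its indicator. We use three kinds of constant, none of which depends on $n$ or $N$:

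- constants in $O(\cdot)$ are absolute, and in particular independent of $B$;
- $C$ may depend on $k$, $B$, $b_\star$ and $\theta$;
- $C'$ may also depend on $\epsilon$, $\gamma$, $r$, $\Lambda$ and $K$.

**Target estimates.** The score equals $1+O(1/B)+\gamma|x|$ for $x\le-B^{-2}$, is $O(B)$ on $[-B^{-2},0]$, and equals $-B-\gamma x$ for $x\ge0$. Integration gives the following, for both $P$ and $P_0$:

$$
p(x)\le Ce^{-|x|/2-\gamma x^2/2},\qquad 1/p(x)\le Ce^{x^2/8}, \tag{7}
$$

$$
\begin{gathered}
p(x)\ \text{ and }\ P(-\infty,x]\ \text{ both equal }e^x(1+O(1/B))\ \text{ for }x\in[-1,0],\\
P[0,1]\ \text{ and }\ P[0,\infty)\ \text{ both equal }B^{-1}(1+O(1/B)),\\
\int|x|\,dP=O(1),\qquad\int_{-\infty}^0b^2dP=O(1),\qquad\int_0^\infty b^2dP=B+O(1).
\end{gathered} \tag{8}
$$

In particular $I:=\int b^2dP=B+O(1)$.

Let $X$ be the search domain. It is $\mathbb R$ for Stein Greedy. For Stein Herding it is an interval whose endpoints satisfy $\gamma^2x^2=(K+o(1))\log N$. Since $\gamma\le10^{-3}$,

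$$
e^{-\gamma x^2}\le N^{-900}\quad\text{outside }X\text{ and within distance }2\text{ of its endpoints}. \tag{9}
$$

#### A.2.1 Consequences of a Small Discrepancy

**Lemma 5 (Equidistribution).**

*(a) $Q_N$ converges weakly to $P_0$, with convergence of second moments.*

*(b) $\int\zeta(x)\cos(mx)\,dQ_N\to0$ for every continuous, compactly supported $\zeta$.*

*(c) For Stein Herding, at most $C'N^{1/2-\epsilon}$ points lie within distance $1$ of an endpoint of $X$.*

*Proof.* For $y\in\mathbb Z$, let $f_y(x)=e^{-\gamma(x-y)^2/2}$ and let $n_y$ count the points in $[y-1,y+1]$. The $2\pi$-periodisation of $|\hat f_0|^2/s$ is bounded, so $\|\sum c_yf_y\|^2\le C'\sum c_y^2$. By duality,

$$
\textstyle\sum_y\langle f_y,g_N\rangle^2\le C'\|g_N\|^2.
$$

We have $-\mathcal Tf_y(x)=(\gamma(x-y)-b(x))f_y(x)$ and $|b(x)+\gamma x|\le C$. For large positive $y$, it follows that $-\mathcal Tf_y$ is at least $\gamma y/2$ on $[y-1,y+1]$, nonnegative on $[2y/3,\infty)$, and at least $-e^{-\gamma y^2/20}$ elsewhere. Summing over the points, and arguing symmetrically for negative $y$, gives

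$$
\tfrac12\gamma|y|\,n_y\le|\langle f_y,g_N\rangle|+Ne^{-\gamma y^2/20}\qquad(|y|\ge C').
$$

Together with (6) and (9), this proves (c).

For each such $y$, either $\gamma|y|n_y\le4Ne^{-\gamma y^2/20}$, or else $y^2n_y\le y^2n_y^2\le16\gamma^{-2}\langle f_y,g_N\rangle^2$. Hence, for $R\ge C'$,

$$
\int_{|x|>R}x^2\,dQ_N\le C'e^{-\gamma R^2/40}+C'\|g_N\|^2/N.
$$

This gives tightness and uniform integrability of $x^2$.

Every Schwartz function $f$ with compactly supported transform lies in $\mathcal K$, and $\int\mathcal Tf\,dQ_N=\langle f,g_N\rangle/N\to0$. Any weak limit $Q$ thus satisfies $\int(f'+b_0f)\,dQ=0$ for these $f$, and by density for all Schwartz $f$. So $Q'=b_0Q$ in the sense of distributions, and $Q=P_0$. This proves (a).

For (b), uniform approximation lets us take $\zeta$ Schwartz with compactly supported transform. Put $f=\zeta(x)\sin(mx)/m$. Then $\mathcal Tf-\zeta\cos(m\,\cdot)\to0$ uniformly, and $\|f\|^2\le N^{1+\epsilon+o(1)}$ by (1). By (6), $|\int\mathcal Tf\,dQ_N|\le N^{-\epsilon/2+o(1)}$. ∎

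#### A.2.2 Bounding the Objective in $L^1(P)$

Let $\iota=1$ for Stein Greedy and $\iota=0$ for Stein Herding. For $0\le n<N$, the point $x_{n+1}$ minimises

$$
G_n=\mathcal Tg_n+\iota b^2/2
$$

over $X$. This includes $n=0$, since $g_0=0$ and $b(x_1)=0$. Define

$$
\Psi_n=-G_n(x_{n+1}),\qquad U_n=G_n+\Psi_n,\qquad u_n=\int U_n\,dP=\Psi_n+\iota I/2,\qquad v_n=u_n+2B.
$$

Thus $U_n\ge0$ on $X$ and $U_n(x_{n+1})=0$. For Stein Herding, the trivial bound $\|g_n\|\le N\sqrt{K\log N}$ gives $|U_n|\le N^2(1+|b|)$. By (7) and (9), for both algorithms the negative part of $U_n$ is negligible:

$$
\int(U_n)_-\,dP\le N^{-10},\qquad \sup_z e^{-z^2/2}(U_n)_-(z)\le N^{-10}. \tag{10}
$$

Expanding the square gives

$$
\|g_{n+1}\|^2-\|g_n\|^2=-2\Psi_n+(1-\iota)b(x_{n+1})^2+\kappa.
$$

We sum this identity and use (6), Lemma 5(a) and $u_n\ge-N^{-10}$. For $B$ large, we obtain

$$
\operatorname{Av}u_n=B/2+O(1),\qquad \operatorname{Av}v_n\le3B,\qquad \max_{n\le N}\|g_n\|\le C\sqrt N. \tag{11}
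$$

This use of the energy recursion to bound an $L^1$ norm appears in Lemma 1 of Brown & Steinerberger (2020).

The definitions and (10) give $v_n\ge B$ and $\int|\mathcal Tg_n|\,dP\le2v_n$. Moreover,

$$
p(x)g_n(x)=\int_{-\infty}^x\mathcal Tg_n\,dP=-\int_x^\infty\mathcal Tg_n\,dP. \tag{12}
$$

We therefore have

$$
|\Psi_n|\le v_n,\qquad\int|U_n|\,dP\le v_n,\qquad \sup_x p(x)|g_n(x)|\le v_n. \tag{13}
$$

#### A.2.3 The Coefficient of the Ripple

Call $n$ *good* if $|g_n|\ge4$ throughout $Z$.

**Lemma 6 (Most Steps Are Good).** *The frequency of steps that are not good is $O(B^{-1/4})$.*

*Proof.* Let $u_n^+$ and $u_n^-$ be the $P$-integrals of $U_n$ over $[0,\infty)$ and $(-\infty,0)$. Both are at least $-N^{-10}$. Put $y_n=\iota/2-g_n(0)/B$. By (12),

$$
u_n^+=-p(0)g_n(0)+\frac\iota2\int_0^\infty b^2dP+\Psi_nP[0,\infty).
$$

By (8) and (13), $y_n=u_n^+/B+O(v_n/B^2)$. Hence

$$
\operatorname{Av}|y_n-u_n^+/B|=O(1/B). \tag{14}
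$$

With $x=x_{n+1}$, the increment of the path is $y_{n+1}-y_n=-(b(x)\Phi(x)+\Phi'(x))/B$. We have $0\le\Phi\le1$, $|\Phi'|\le\sqrt\kappa$ and $\Phi(x)\ge1-\kappa x^2/2$. With (2), (8) and Lemma 5(a), these give two facts.

- A downward step has length at most $1/B+e_n$, where $e_n\ge0$ and $\operatorname{Av}e_n=O(B^{-2})$.
- If $x_{n+1}\in[0,1]$, the step is upward and has length at least $1-1/B$. Such steps have frequency $B^{-1}(1+O(1/B))$.

Inside any half-line, the total distances travelled upward and downward differ by at most $|y_N-y_0|=o(N)$.

Put $\eta=B^{-1/2}$, and let $\sigma(t)$ be the frequency of $y_n>t$, for $t\in[0,1]$. By (14), the event $y_n<-\eta$ has frequency $O(\eta)$. The distance travelled inside $(-\infty,-\eta)$ is thus $O(\eta N/B)$ downward, and hence also upward. Each long upward step covers at most $t+\eta$ inside $[-\eta,t]$. So the upward distance inside $(t,\infty)$ is at least $(1-t-O(\eta))N/B$. The downward distance there is at most $(\sigma(t)+O(1/B))N/B$. Therefore

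$$
\sigma(t)\ge1-t-O(\eta).
$$

On the other hand, (11) and (14) give

$$
\int_0^1\sigma(t)\,dt\le\operatorname{Av}(y_n)_+\le\frac12-\frac{\operatorname{Av}u_n^-}{B}+O(1/B).
$$

These two inequalities imply

$$
\operatorname{Av}|u_n^-|=O(B^{1/2}),\qquad\int_0^1|\sigma(t)-(1-t)|\,dt=O(\eta).
$$

As $\sigma$ is nonincreasing with values in $[0,1]$, we get $\sigma(t)=1-t+O(\sqrt\eta)$ uniformly. For either value of $\iota$, the event $|y_n-\iota/2|\le\sqrt\eta$ thus has frequency $O(\sqrt\eta)$. In other words, $|g_n(0)|>B^{3/4}$ except with frequency $O(B^{-1/4})$.

Finally, for $x\in[-1,0]$, substitute $\mathcal Tg_n=U_n-\Psi_n-\iota b^2/2$ in the first integral of (12). By (8) and (10),

$$
g_n(x)=-\Psi_n+O(|u_n^-|+v_n/B).
$$

The oscillation of $g_n$ on $[-1,0]$ therefore has average $O(B^{1/2})$. By Markov's inequality, it exceeds $B^{3/4}/2$ with frequency $O(B^{-1/4})$. Outside the two exceptional sets, $|g_n|\ge B^{3/4}/2\ge4$ on $Z$ for large $B$. ∎

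We now fix $B$ so large that the frequency in Lemma 6 is at most $1/200$ and $P_0(Z')>1/10$. The second condition can be met by (8), because $e^{-1/2}-e^{-3/4}>0.13$.

#### A.2.4 Flatness of the Objective

The first lemma combines comparison with an earlier iterate, as in the last-iterate analysis of Shamir & Zhang (2013), with the dyadic decomposition from the Rademacher–Menshov inequality.

**Lemma 7 (Ordered Bilinear Sums).** *For every bounded linear operator $A$ on $\mathcal K$,*

$$
|\operatorname{Av}\mathcal T(Ag_n)(x_{n+1})|\le C\|A\|\log N.
$$

*Proof.* Since $x_{n+1}\in X$, we have $(G_n-G_l)(x_{n+1})\le\Psi_l-\Psi_n=u_l-u_n\le v_l$. So, for $0\le l<l'\le N$,

$$
\|g_{l'}-g_l\|^2=\sum_{n=l}^{l'-1}\big\{k_0(x_{n+1},x_{n+1})+2(G_n-G_l)(x_{n+1})\big\}\le\sum_{i=l+1}^{l'}k_0(x_i,x_i)+2(l'-l)v_l. \tag{15}
$$

Choose $J$ with $N\le2^J<2N$, and let $T$ be uniform on $\{0,\dots,2^J-1\}$. At level $j$, partition $\{1,\dots,N\}$ into blocks according to the value of $\lfloor(i+T)/2^j\rfloor$. Each pair $i<i'$ lies in sibling blocks at exactly one level $j\le J$. Hence

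$$
\Big|\sum_{i<i'}\langle A\xi_{x_i},\xi_{x_{i'}}\rangle\Big|\le\frac{\|A\|}2\sum_{j=0}^J\ \sum_{\text{level-}j\text{ blocks }(l,l']}\|g_{l'}-g_l\|^2.
$$

A level-$j$ block has length at most $2^j$, and each $l\ge1$ is the left end of such a block with probability $2^{-j}$. By (15), the expected contribution of one level is at most

$$
\textstyle\sum_ik_0(x_i,x_i)+2Nv_0+2\sum_lv_l\le CN.
$$

The left side of the previous display does not depend on $T$, and it equals $N|\operatorname{Av}\mathcal T(Ag_n)(x_{n+1})|$. ∎

The next lemma controls the failure of translation invariance in the Gaussian tails.

**Lemma 8 (Average Slope).** *For $|\tau|\le m^{-2/3}$,*

$$
|\operatorname{Av}g_n'(x_{n+1}+\tau)|\le C\gamma^{-1/2}\log N.
$$

*Proof.* Let $\varphi$ and $\chi$ be the standard normal density and distribution function. We bound the average with the extra weight $\chi(x_{n+1})$. The weight $1-\chi$ is handled by the reflected argument, with the left tail in place of the right.

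On $[2,\infty)$ the score agrees with $\tilde b(x)=c-\gamma x$, where $|c|\le B$. Also $|b-\tilde b|\le C$ everywhere. Put $q(x)=e^{cx-\gamma x^2/2}$ and, for $g\in\mathcal K$, define

$$
\ell(g)=\frac{\int\chi g'q}{\int\varphi q},\qquad w=\chi g'-\ell(g)\varphi,\qquad Ag(x)=\frac1{q(x)}\int_{-\infty}^xwq.
$$

Then $\int wq=0$ and $(Ag)'+\tilde bAg=w$. The ratio $q/p$ is at most $C$ on $[2,\infty)$ and at most $Ce^{C|x|}$ elsewhere. Hence $|(\chi q)'|\le C(1+\gamma|x|)p$, and integration by parts gives

$$
|\ell(g)|\le C\int(1+\gamma|x|)|g|\,dP\le C\|g\|. \tag{16}
$$

*The norm of $A$.* Let

$$
W(\omega)=\frac1{(1+\omega^2)\,s(1+|\omega|)},\qquad\|f\|_*^2=\int|\hat f|^2W.
$$

The weight $W$ is bounded below and $\log W$ is Lipschitz. Moreover, $\omega^2sW$ is bounded. Near zero this follows from $|\omega|s(\omega)\le\int s$, and elsewhere from the Lipschitz property of $\log s$. Thus $\|g'\|_*\le C\|g\|$.

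Multiplication by $\chi$ is bounded for $\|\cdot\|_*$. Indeed, it is bounded on $L^2$, and on the Fourier side it is convolution with $\frac12\delta_0+\mathrm{p.v.}\,\hat\varphi(\nu)/(i\nu)$. Conjugating by $W^{1/2}$ changes the kernel by at most the integrable function $\hat\varphi(\nu)(e^{C|\nu|}-1)/|\nu|$. With (16), we obtain $\|w\|_*\le C\|g\|$.

Both norms are translation invariant, so in solving $f'+\tilde bf=w$ we may translate to make $c=0$. The equation becomes $i\omega\hat f-i\gamma\hat f'=\hat w$, which is solved by

$$
\hat f(\omega)=-\frac i\gamma\int_\omega^\infty\hat w(\nu)e^{(\omega^2-\nu^2)/2\gamma}d\nu=\frac i\gamma\int_{-\infty}^\omega\hat w(\nu)e^{(\omega^2-\nu^2)/2\gamma}d\nu.
$$

The two expressions agree because $\int wq=0$. For $0<\omega\le\nu$ we have $1/s(\omega)\le(1+\nu)^2W(\nu)$, and so

$$
\frac{|\hat f(\omega)|}{\sqrt{s(\omega)}}\le\int_\omega^\infty\frac{1+\nu}\gamma e^{(\omega^2-\nu^2)/2\gamma}\,|\hat w(\nu)|\sqrt{W(\nu)}\,d\nu.
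$$

The kernel $\gamma^{-1}(1+\nu)e^{(\omega^2-\nu^2)/2\gamma}$ on $\{0<\omega\le\nu\}$ has integral at most $2+\sqrt{\pi/2\gamma}$ in each variable. This follows by direct integration, using $\nu^2-\omega^2\ge\nu(\nu-\omega)\ge(\nu-\omega)^2$. Schur's test, together with the symmetric argument for $\omega<0$, gives $\|f\|\le C\gamma^{-1/2}\|w\|_*$. In particular $f$ is bounded, so $f=Ag$. Hence $\|A\|\le C\gamma^{-1/2}$.

*The remainder.* Now take $g=g_n(\cdot+\tau)$ and $R=\sqrt{4\log N/\gamma}$. For $|x|\le R$ we have $p(x)\le2p(x+\tau)$, because $|\tau|\sqrt{\log N}\to0$. For $|x|>R$, (7) and (11) give $p|g|\le CN^{-3/2}e^{-|x|/2}$. By (13), $p|g|\le2v_n$ everywhere, and (16) yields

$$
|\ell(g)|\le Cv_n(1+R+\gamma R^2)\le Cv_n\log N
$$

for large $N$. For $x\le2$, integration by parts gives

$$
|Ag(x)|\le\chi(x)|g(x)|+\frac1{q(x)}\int_{-\infty}^x\big(|g|\,|(\chi q)'|+|\ell(g)|\varphi q\big)\le Cv_n\log N.
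$$

Here we used $|g(y)|\le Cv_ne^{y^2/8}$, which bounds the integrand by $Cv_n(\log N)e^{-y^2/4}$, and $1/q(x)\le Ce^{x^2/8}$. Since $b=\tilde b$ on $[2,\infty)$,

$$
|\chi g'-\mathcal TAg|=|\ell(g)\varphi-(b-\tilde b)Ag|\le Cv_n\log N
$$

on all of $\mathbb R$. To finish, apply Lemma 7 to $A$ composed with translation by $\tau$, and use (11). ∎

**Lemma 9 (Flatness Along the Lattice).** *For integers $j$ with $|j|\le m^{1/4}$,*

$$
\operatorname{Av}\big[\mathbf 1\{x_{n+1}\in Z'\}\,U_n(x_{n+1}+jh)\big]\le Cj^2(\sqrt\gamma+\|r'\|_\infty)\,h.
$$

*Proof.* The case $j=0$ is trivial. Otherwise put $t=|j|h\le m^{-2/3}$ and $Sf=f(\cdot+t)+f(\cdot-t)-2f$. The operator $S$ is self-adjoint on $\mathcal K$, with Fourier multiplier in $[-t^2\omega^2,0]$. Since $|\hat\xi_x|^2=(b(x)^2+\omega^2)s^2$,

$$
2\sum_{n<N}\mathcal T(Sg_n)(x_{n+1})=\langle Sg_N,g_N\rangle-\sum_{i\le N}\langle S\xi_{x_i},\xi_{x_i}\rangle\le Ct^2N. \tag{17}
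$$

Write $x=x_{n+1}$ and $b(x\pm t)-b(x)=\mp\gamma t+d_\pm$. Direct expansion gives

$$
\begin{aligned}
SU_n(x)={}&\mathcal T(Sg_n)(x)-\gamma t\int_{-t}^tg_n'(x+\tau)\,d\tau\\
&+\tfrac\iota2S(b^2)(x)+(d_++d_-)g_n(x-t)+d_+\int_{x-t}^{x+t}g_n'.
\end{aligned}
$$

By (17) and Lemma 8, the first line has average at most $Ct^2+C\sqrt\gamma\,t^2\log N$.

Because $t$ is a period of $\psi(m\,\cdot)$, the numbers $d_\pm$ are increments of the function $z\mapsto b_\star(z)+r(z)+a\theta(z)\psi(mx)$. They vanish for $|x|>3$. As $b_\star$ is nonincreasing, they satisfy

$$
|d_\pm|\le C't,\qquad|d_++d_-|\le C't^2,\qquad d_+\le(\|r'\|_\infty+Ca)t.
$$

It follows that $S(b^2)(x)=2b(x)(d_++d_-)+\sum_\pm(d_\pm\mp\gamma t)^2\le C't^2$. On $[-4,4]$, (13) gives $|g_n|\le Cv_n$ and $|g_n'-U_n|\le Cv_n$. On that interval we also have $U_n\ge0$ and $\int_{-4}^4U_n\le Cv_n$. Since $a\le C't$, the second line is at most $C'v_nt^2+Cv_n\|r'\|_\infty t$.

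For large $N$ we have $C'\le\sqrt\gamma\log N$, and $h\log N\le2\pi\rho$ always holds. Therefore

$$
\operatorname{Av}SU_n(x_{n+1})\le C\sqrt\gamma\,t^2\log N+C\|r'\|_\infty t\le Cj^2(\sqrt\gamma+\|r'\|_\infty)h.
$$

Now $SU_n(x_{n+1})=U_n(x_{n+1}+t)+U_n(x_{n+1}-t)$. Both terms are nonnegative unless $x_{n+1}$ is within distance $1$ of an endpoint of $X$. At those steps $|SU_n(x_{n+1})|\le C'\sqrt{N\log N}$ by (11). By Lemma 5(c), they contribute $o(h)$ to the average. Discarding them, and then the unwanted nonnegative terms, proves the claim. ∎

#### A.2.5 Locking onto the Ripple

Fix a Schwartz function $\Theta\ge0$, depending only on $\epsilon$, with $\int\Theta=2\pi$ and with $\hat\Theta$ supported in $(-\epsilon/4,\epsilon/4)$.

**Lemma 10 (Locking).** *If $n$ is good and $x=x_{n+1}\in Z'$, then*

$$
a\,(M-|\psi(mx)|)\le\sum_{|j|\le m^{1/4}}\Theta(2\pi j)\,U_n(x+jh)+C'v_nh^2.
$$

*Proof.* For $y\in\mathbb R$, define the lattice average

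$$
\Sigma_y[f]=\sum_{z\in y+h\mathbb Z}\Theta(m(z-x))f(z).
$$

By Poisson summation, its weights sum to $1$, and $\Sigma_y[e^{i\omega\,\cdot}]$ does not depend on $y$ when $|\omega|\le\Omega:=(1-\epsilon/4)m$. Hence

$$
|\Sigma_y[f]-\Sigma_x[f]|\le2\int_{|\omega|>\Omega}|\hat f|\qquad\text{whenever }\hat f\in L^1. \tag{18}
$$

*Isolating the ripple.* Let $b_1$ be the tangent line to $b_0$ at $x$, and let $E(z)=e^{-(z-x)^2}$. Put

$$
H=E\,(g_n'+b_1g_n+\iota b_1^2/2+\Psi_n),\qquad V=E\,(g_n+\iota b_1).
$$

Since $b_0''$ is bounded and $\theta=1$ within distance $1/4$ of $x$, we have $|b(z)-b_1(z)-a\psi(mz)|\le C'(z-x)^2$ for all $z$. By (7) and (13), $|g_n(z)|\le Cv_ne^{z^2/8}$. It follows that

$$
EU_n=H+a\psi(m\,\cdot)V+\mathcal R, \tag{19}
$$

where

$$
|V(z)|\le C'v_n\sqrt{E(z)},\qquad|\mathcal R(z)|\le C'v_n\{a^2+(z-x)^2\}\sqrt{E(z)}.
$$

*The spectra of $H$ and $V$.* Put $\Omega_0=(1+\epsilon/2)\rho^{-1}\log N$. By Cauchy–Schwarz, (1) and (11),

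$$
\int(1+|\omega|)|\hat g_n|\le C\sqrt N,\qquad\int_{|\omega|>\Omega_0}(1+|\omega|)|\hat g_n|\le N^{-\epsilon/4+o(1)}.
$$

The transforms of $E$, $Eb_1$ and $Eb_1^2$ are bounded by $C'e^{-\omega^2/5}$. Also $|\Psi_n|\le3BN$ and $\Omega-\Omega_0\ge\epsilon\log N/(8\rho)$. Taking convolutions, we obtain

$$
\int_{|\omega|>\Omega}(|\hat H|+|\hat V|)\le N^{-\epsilon/5}. \tag{20}
$$

*Comparing two lattices.* The function $\psi(m\,\cdot)$ is constant on $y+h\mathbb Z$, and $\Sigma_y[(\cdot-x)^2]\le C'h^2$. By (18)–(20), for every $y$,

$$
\big|\Sigma_y[EU_n]-\Sigma_x[H]-a\psi(my)\Sigma_x[V]\big|\le C'v_nh^2. \tag{21}
$$

As $n$ is good and $|b_0(x)|\le2$, the function $V$ has constant sign and $|V|\ge1$ on $|z-x|\le\sqrt h$. The lattice weights outside this interval sum to at most $C'h$. Hence $|\Sigma_x[V]|\ge1-C'v_nh$.

Choose $y$ with $\psi(my)\Sigma_x[V]=-M|\Sigma_x[V]|$. By (10), $\Sigma_y[EU_n]\ge-CN^{-10}$. Comparing (21) at $x$ and at this $y$ gives

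$$
\Sigma_x[EU_n]\ge a\,(M-|\psi(mx)|)-C'v_nh^2.
$$

*Truncating the sum.* By (7) and (13), $\|EU_n\|_{L^1}\le Cv_n$. Then (19) gives $\|H\|_{L^1}\le C'v_n$. Fourier inversion and (20) give $\|H\|_\infty\le C'mv_n$, so $\|EU_n\|_\infty\le C'mv_n$ as well. The terms of $\Sigma_x[EU_n]$ with $|j|>m^{1/4}$ have total weight at most $C'm^{-3}$, and so contribute at most $C'v_nh^2$. In the remaining terms, $0\le EU_n\le U_n$. ∎

#### A.2.6 Completing the Proof

Average Lemma 10 over $n$, and apply Lemma 9 and (11). Since $h/a=2\pi/\Lambda$,

$$
\operatorname{Av}\big[\mathbf 1\{n\text{ good},\,x_{n+1}\in Z'\}\,(M-|\psi(mx_{n+1})|)\big]\le\frac{C(\sqrt\gamma+\|r'\|_\infty)}\Lambda\sum_{j\in\mathbb Z}j^2\Theta(2\pi j)+o(1).
$$

We can choose $C_\epsilon$, depending only on $\epsilon$ and $k$, so that the right side is at most $1/(100c_\psi)$ for large $N$.

Take a continuous $\zeta$, supported in $Z'$, with $0\le\zeta\le1$ and $\int\zeta\,dP_0\ge1/10$. Use (3) at good steps and $\cos u\ge\frac14-2$ at the others. Lemmas 5(a) and 6 then give

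$$
\int\zeta(x)\cos(mx)\,dQ_N\ge\frac1{40}-\frac1{100}-\frac2{200}-o(1)=\frac1{200}-o(1).
$$

This contradicts Lemma 5(b). So (6) holds for only finitely many $N$, which proves Theorem 4. ∎

### A.3 Proof of Proposition 3: Attainable Rates

In this section $C$ depends only on $c$ and $k$.

(a) A minimum is at most a $P$-average, and $\int\mathcal Tg_n\,dP=0$. Each greedy step therefore increases $\|g_n\|^2$ by at most $\int k_0(x,x)\,dP\le C$.

(b) Let $Q$ be $P$ conditioned on $[-R,R]$, where $R=C\sqrt{\log N}$ is large enough that $\|\int\xi_x\,dQ\|\le1/N$. By (1),

$$
\|\partial_x^jk(x,\cdot)\|=\Big(\int\omega^{2j}s\Big)^{1/2}\le C^{j+1}j!.
$$

Taylor expansion of $k(x,\cdot)$ and $\partial_xk(x,\cdot)$, on intervals of small fixed length, gives a subspace of dimension $d\le C\log^{3/2}N$ that is within $1/N$ of every $\xi_x$ with $|x|\le R$. Apply Carathéodory's theorem to the projections onto this subspace. It yields points $z_0,\dots,z_d\in[-R,R]$ and probability weights $w_j$ with $\|\sum w_j\xi_{z_j}\|\le3/N$.

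Choose nonnegative integers $n_j$ that sum to $N$ and satisfy $|n_j-Nw_j|\le1$. Then

$$
\Big\|\sum_jn_j\xi_{z_j}\Big\|\le3+(d+1)\max_{|x|\le R}\|\xi_x\|\le C\log^2N.
$$

Taking $n_j$ copies of each $z_j$ proves the claim. ∎
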